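\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\HH}{\mathcal H}
\newcommand{\be}{\mathbb E}
\newcommand{\RR}{\mathcal R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tlin}{\theta_{\mathrm{lin}}}

\title{Stochastic Gradient Descent for Operator Learning:\\
Minimax Rates in Schatten Norms and an Exact Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the learning of linear operators between Hilbert spaces by stochastic gradient descent (SGD), in the model of Yang and Shi. Their upper and lower bounds on the prediction error differ by a power of the sample size under spectral decay. We close this gap, and more generally determine the minimax rate when regularity is measured in a Schatten $p$-norm and error in a Schatten $q$-norm, for all $2\le p,q\le\infty$. The last iterate of SGD attains this rate if and only if $q=2$ or $q\ge p$. For $2<q<p$, every estimator that combines the outputs with input-dependent weights loses a power of the sample size, whereas a single-pass multilevel form of SGD with singular value clipping is optimal. No bound contains a logarithmic factor. Under weak regularity of order at most $1/2$ and no spectral decay, the last iterate also attains the exact minimax constant for prediction.
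\end{abstract}

\section{Introduction}

Regression with functions as inputs and outputs arises in the numerical treatment of differential equations, in functional data analysis and in structured prediction. The basic model for such problems \cite{MMS} is
\begin{equation}\label{model}
y=S^\dagger x+\epsilon .
\end{equation}
Here $x$ and $y$ take values in real separable Hilbert spaces $\HH_1$ and $\HH_2$, the operator $S^\dagger$ is bounded, and $\be\|x\|^2\le1$. The noise is centered, independent of $x$, and has $\be\|\epsilon\|^2=\sigma^2$. Write $f\otimes g=\langle g,\cdot\rangle f$ and $L=\be[x\otimes x]$. Given independent copies $(x_t,y_t)_{t=1}^T$ of $(x,y)$, SGD computes
\begin{equation}\label{sgd}
S_1=0,\qquad S_{t+1}=S_t-\eta_t(S_tx_t-y_t)\otimes x_t .
\end{equation}

Yang and Shi \cite{YS} analyzed \eqref{sgd} when $S^\dagger=JL^r$ and $\Tr(L^s)<\infty$, with $J$ either bounded (weak regularity) or Hilbert--Schmidt (strong regularity). For the prediction error under weak regularity they proved an upper bound $T^{-(2r+1-s)/(2r+2-s)}$ and a lower bound $T^{-(2r+1-s)/(2r+1)}$. The exponents agree only for $s=1$, where their upper bound has an extra logarithm. A similar gap occurs under strong regularity and persists for regularized SGD \cite{YS2}. Moreover, a weakly regular target need not be Hilbert--Schmidt, and then \cite{YS} gives no bound on the estimation error.

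More is known for scalar outputs. Averaged SGD attains minimax rates \cite{DB,MNR}, and geometric step decay makes the last iterate nearly optimal \cite{Ge}. Li et al.\ \cite[Theorem 6.3]{Li} obtained the minimax prediction rate for the last iterate, without logarithms, using steps that vanish to a high enough order at the horizon. For vector outputs, batch spectral algorithms are optimal under Hilbert--Schmidt source conditions \cite{Meu}. Operator-norm bounds for batch estimators, under other assumptions, appear in \cite{Tal,Kos}. Multilevel estimators are optimal for operators between Sobolev scales, in Hilbert--Schmidt norm \cite{Jin} and in operator norm \cite{CS}. There the output space carries a prescribed smoothness scale, which model \eqref{model} lacks.

This paper keeps the distributional assumptions of \cite{YS}, measures $J$ in a Schatten $p$-norm, and measures the error in a Schatten $q$-norm. The cases studied in \cite{YS} are $q=2$ with $p\in\{2,\infty\}$. We prove the following.
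\begin{enumerate}
\item With a suitable schedule, the last iterate of \eqref{sgd} meets all the lower bounds of \cite{YS}. It is also minimax optimal for every $q\ge p$, in particular in operator norm.
\item For $2<q<p$, no schedule is optimal. Averaging, momentum, repeated passes and spectral regularization do not help.
\item Clipping the singular values of the differences between $O(\log T)$ parallel runs of \eqref{sgd} gives one estimator that is minimax optimal for all $q\ge2$.
\item For $s=1$ and weak regularity with $r\le1/2$, the last iterate attains the minimax prediction risk up to a factor $1+o(1)$.
\end{enumerate}
The schedule in the first item follows the idea of \cite{Li}, and its prediction bound for $p=q=2$ is a vector-valued counterpart of their theorem. To our knowledge, the remaining items and the minimax rates for intermediate $q$ are new. They resemble the behavior of $\ell_p$-balls under $\ell_q$-loss \cite{DJ}, although there linear methods fail for $p<q$ and here they fail for $q<p$.

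Section \ref{sec:main} states the results, and Section \ref{sec:ext} applies them to nonlinear targets and kernel regression. Section \ref{sec:basic} collects the basic estimates. Upper bounds are proved in Sections \ref{sec:last} and \ref{sec:multi}, and lower bounds in Section \ref{sec:lower}. Section \ref{sec:end} lists open questions. Four technical lemmas are proved in the Appendix.

\section{Main Results}\label{sec:main}

For a compact operator $A$, let $\|A\|_q$ be the $\ell_q$-norm of its singular values $\varsigma_l(A)$. Thus $\|\cdot\|_2$ is the Hilbert--Schmidt norm. For any bounded $A$, $\|A\|_\infty=\|A\|$ is the operator norm. Let $(\lambda_k,\phi_k)$ be the eigenpairs of $L$ with $\lambda_k>0$, so that $\sum_k\lambda_k\le1$. We set $L^0=I$ and $1/\infty=0$. Both Hilbert spaces are taken to be infinite-dimensional; only the lower bounds use this.

\subsection{Regularity Assumptions}

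\begin{assumption}[Regularity of $S^\dagger$]\label{a1}
$S^\dagger=JL^r$ with $\|J\|_p\le R$, where $r>0$ and $2\le p\le\infty$.
\end{assumption}
\begin{assumption}[Spectral decay]\label{a2}
$\Tr(L^s)\le Q$, where $0<s\le1$.
\end{assumption}
\begin{assumption}[Moment condition]\label{a3}
$\be\langle x,f\rangle^4\le c\,\langle Lf,f\rangle^2$ for all $f\in\HH_1$.
\end{assumption}

Fix $\omega=(\sigma,r,R,p,s,Q,c)$ with $\sigma,R,Q>0$ and $c\ge3$. When $s=1$ we take $Q\le1$, which loses nothing since $\Tr L\le1$. Let $\mathcal P_\omega$ be the set of distributions that obey \eqref{model} and Assumptions \ref{a1}--\ref{a3}. For $p=\infty$ and $p=2$, these are the weak and strong classes of \cite{YS}.

For $0\le\alpha\le1/2$ and $2\le q\le\infty$, the worst-case risk of an estimator $\widehat S$ is
\[
\RR_{\alpha,q}(\widehat S)=\sup_{\mathcal P_\omega}\be\big\|(\widehat S-S^\dagger)L^\alpha\big\|_q^2 .
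\]
The choice $\alpha=0$ gives estimation errors. The choice $(\alpha,q)=(1/2,2)$ gives the prediction error, because $\be\|y-Sx\|^2-\sigma^2=\|(S-S^\dagger)L^{1/2}\|_2^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\omega$, $\alpha$ and $q$.

Put
\[
\delta=\Big(\frac1q-\frac1p\Big)_+,\qquad a=r+\alpha-s\delta,\qquad b=\frac{1+s}2-\alpha\in(0,1],\qquad \tlin=\frac a{a+b},
\]
and
\[
\theta_1=\frac{2r+2\alpha}{2r+1+s},\qquad
\theta_2=\frac{2r+2\alpha-2s(1/q-1/p)}{2r+1+2s/p},\qquad
\theta_*=\min\{\theta_1,\theta_2\}.
\]
If $a>0$, then
\begin{equation}\label{compare}
\tlin=\theta_*\ \text{ for } q=2 \text{ or } q\ge p,\qquad\quad \tlin<\theta_*\ \text{ for } 2<q<p .
\end{equation}
Indeed, $\tlin$ is obtained from $\theta_1<1$ by subtracting $2s\delta$ from the numerator and the denominator. For $q\le p$, it is obtained from $\theta_2$ by adding $s(1-2/q)$ to the denominator. For $q\ge p$ we have $\theta_2\ge\theta_1$.

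\subsection{Upper Bounds on Convergence Rates}

For $0<\Gamma\le T/(2c)$, let $S[\Gamma]$ be the last iterate $S_{T+1}$ of \eqref{sgd} with
\begin{equation}\label{schedule}
\eta_t=\frac\Gamma T\exp\Big(-\frac{t-1}{T+1-t}\Big),\qquad 1\le t\le T .
\end{equation}
This profile vanishes to infinite order at the horizon, so one shape serves for every $s$.

\begin{theorem}\label{t1}
Let $a>0$, $T\ge1$ and $0<\Gamma\le T/(2c)$. Then
\[
\RR_{\alpha,q}(S[\Gamma])\le 2R^2Q^{2\delta}\Big(\frac{3a}{e\Gamma}\Big)^{2a}+\frac{36(\sigma^2+cR^2)Q}{b^2}\,\frac{\Gamma^{2b}}T .
\]
In particular, $\Gamma=(2c)^{-1}T^{1/(2r+1+s-2s\delta)}$ gives $\RR_{\alpha,q}(S[\Gamma])\lesssim T^{-\tlin}$.
\end{theorem}

The table compares the exponents of $1/T$ with those of \cite[Theorems 2.3, 2.5 and 2.7]{YS}. In the last row, the earlier bound comes from the Hilbert--Schmidt norm.
\begin{center}
\renewcommand{\arraystretch}{1.4}
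\begin{tabular}{llcc}
\toprule
Regularity & Error & \cite{YS} & Theorem \ref{t1} (optimal)\\
\midrule
weak & prediction & $\frac{2r+1-s}{2r+2-s}$ & $\frac{2r+1-s}{2r+1}$\\
strong & prediction & $\frac{2r+1}{2r+2}$ & $\frac{2r+1}{2r+1+s}$\\
weak & estimation, operator norm & $\frac{2r-s}{2r+1}$ if $r>\frac s2$ & $\frac{2r}{2r+1+s}$\\
\bottomrule
\end{tabular}
\end{center}

We next build an estimator that also covers $2<q<p$. Let $p>2$ and $\Gamma_j=2^jT^{1/(2r+1+s)}$. Let $n$ be the least integer with $\Gamma_n\ge T^{1/(2r+1+2s/p)}$. Using the same sample for all runs, set
\[
U_j=2S[\Gamma_j]-S[\Gamma_{j+1}]\quad(0\le j\le n),\qquad D_j=U_j-U_{j-1}\quad(1\le j\le n),
\]
\[
\widehat L=\frac1T\sum_{t=1}^T\mathbf 1_{\{\|x_t\|^2\le4c\}}\,x_t\otimes x_t,\qquad W_j=(I+\Gamma_j\widehat L)^{1/2}.
\]
For $A$ with singular value decomposition $\sum_l\varsigma_lf_l\otimes g_l$, let $\clip_\tau(A)=\sum_l\min\{\varsigma_l,\tau\}f_l\otimes g_l$. Define
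\[
d_j=\Big(\frac{\Gamma_j^{2r+1+s}}T\Big)^{1/(1-2/p)},\qquad
\tau_j=\tau_*\Gamma_j^{-r}d_j^{-1/p},\qquad
\tau_*=5R\sup_{u>0}u^r(1+u)^{1/2}e^{-u/6}.
\]
The multilevel estimator is
\begin{equation}\label{ml}
\widehat S_{\rm ML}=U_0+\sum_{j=1}^n\clip_{\tau_j}(D_jW_j)\,W_j^{-1}.
\end{equation}
It reads the data once, updating $\widehat L$ and $n+2=O(\log T)$ copies of \eqref{sgd}, and clips at the end. It does not depend on $\alpha$ or $q$, and it needs neither $L$ nor the covariance of the noise.

\begin{theorem}\label{t2}
Let $p>2$. There is $T_0=T_0(\omega)$ such that, for $T\ge T_0$ and all $0\le\alpha\le1/2$ and $2\le q\le\infty$ with $a>0$,
\[
\RR_{\alpha,q}(\widehat S_{\rm ML})\lesssim T^{-\theta_*}.
\]
\end{theorem}

The gain has a simple source. When $q>2$, noise is most harmful if it lies in a few output directions. It then produces singular values of $D_jW_j$ that are too large to come from the target, and clipping reduces them. The other output directions still benefit from the larger steps.

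\subsection{Minimax Lower Bounds}

\begin{theorem}\label{t3}
For all $0\le\alpha\le1/2$, $2\le q\le\infty$ and all sufficiently large $T$,
\[
\inf_{\widehat S}\RR_{\alpha,q}(\widehat S)\gtrsim T^{-\theta_*},
\]
where the infimum runs over all estimators.
\end{theorem}

By Theorems \ref{t1}--\ref{t3}, the minimax risk is of exact order $T^{-\theta_*}$ whenever $a>0$. If $a\le0$, then $\theta_*\le0$ and no estimator is uniformly consistent. Under weak regularity, $\theta_*$ increases with $q$ up to $q=(2r+1+s)/(r+\alpha)$ and then stays at $\theta_1$, the exponent for scalar outputs.

Call an estimator \emph{linear} if it has the form $\sum_{t=1}^Ty_t\otimes v_t$, where each $v_t\in\HH_1$ is a measurable function of $x_1,\dots,x_T$ and of randomness independent of the data. This class contains \eqref{sgd} with arbitrary input-dependent steps, its averaged, regularized, momentum and multi-pass variants, and all spectral algorithms, provided their tuning does not use the outputs.

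\begin{theorem}\label{t4}
Let $a>0$. For all sufficiently large $T$, every linear estimator satisfies $\RR_{\alpha,q}(\widehat S)\gtrsim T^{-\tlin}$.
\end{theorem}

So the rate in Theorem \ref{t1} is the best possible for \eqref{sgd} in every case. By \eqref{compare}, it is minimax exactly when $q=2$ or $q\ge p$. For example, if $p=\infty$, $r=1/2$, $s=1$, $\alpha=0$ and $q=6$, then SGD has rate $T^{-1/4}$ and \eqref{ml} has rate $T^{-1/3}$.

\subsection{The Exact Constant without Spectral Decay}

The last result concerns $s=1$ and $r\le1/2$. This range contains every $r$ for which a weakly regular target can fail to be Hilbert--Schmidt.

\begin{theorem}\label{t5}
Let $p=\infty$, $s=1$ and $0<r\le1/2$. Run \eqref{sgd} with
\[
\eta_t=\frac1{\mu(t+t_0)},\qquad t_0=\frac T{2r},\qquad \mu=\Big(\frac{2r\sigma^2}{R^2T}\Big)^{\frac1{2r+1}}.
\]
As $T\to\infty$, both $\RR_{1/2,2}(S_{T+1})$ and $\inf_{\widehat S}\RR_{1/2,2}(\widehat S)$ equal
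\[
(1+o(1))\,\frac Q{2r+1}\,R^{\frac2{2r+1}}\Big(\frac{2r\sigma^2}T\Big)^{\frac{2r}{2r+1}}.
\]
\end{theorem}

These steps are the classical Kalman gains for the single eigenvalue $\mu$. The proof shows that no other eigenvalue costs more per unit of trace, to first order.

\section{Extensions and Applications}\label{sec:ext}

\subsection{Nonlinear Targets}

Consider the misspecified model $y=S^\dagger x+\zeta(x)+\epsilon$ of \cite[Section 2.4]{YS}. Here $S^\dagger$ is the best linear approximation, so $\be[\zeta(x)\otimes x]=0$, and $m_4=\be\|\zeta(x)\|^4$ is finite. Theorems \ref{t1} and \ref{t2} remain true after replacing $\sigma^2$ by $2(\sigma^2+\sqrt{c\,m_4})$ and $c$ by $2c$.

Indeed, their proofs use the noise only through Lemma \ref{l:dec} below. The operators $A_t=(\zeta(x_t)+\epsilon_t)\otimes x_t$ are still centered, and Cauchy--Schwarz gives $\be\|A_t\phi_k\|^2\le(\sigma^2+\sqrt{c\,m_4})\lambda_k$. The lemma then holds with the new constants, since $\|f+g\|^2\le2\|f\|^2+2\|g\|^2$.

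\subsection{Application to Learning with Vector-valued RKHS}

Let $\HH_1$ be the reproducing kernel Hilbert space of a kernel $\mathcal K$ with $\mathcal K(z,z)\le1$, and let $x=\mathcal K(z,\cdot)$ for a random point $z$. An operator $S$ defines the function $h_S(z)=S\mathcal K(z,\cdot)$, and $\sup_z\|h_S(z)\|\le\|S\|$. Under Assumptions \ref{a1}--\ref{a3} with $p=\infty$, Theorem \ref{t1} with $\alpha=0$ and $q=\infty$ gives
\[
\be\sup_z\big\|h_{S[\Gamma]}(z)-h_{S^\dagger}(z)\big\|^2\lesssim T^{-\frac{2r}{2r+1+s}}\qquad\text{for every } r>0 .
\]
This includes targets outside the vector-valued space with kernel $\mathcal KI$, since that space corresponds to Hilbert--Schmidt operators.

\section{Error Decomposition and Basic Estimates}\label{sec:basic}

Fix a distribution in $\mathcal P_\omega$ and deterministic steps. Almost surely the inputs are orthogonal to $\ker L$. Hence the iterates and the target vanish on $\ker L$, and Hilbert--Schmidt norms can be computed on the $\phi_k$. Put
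\[
P_t(\lambda)=\prod_{i=t+1}^T(1-\eta_i\lambda),\qquad w_t(\lambda)=\eta_t\lambda P_t(\lambda),\qquad e_t=\be\|(S_t-S^\dagger)L^{1/2}\|_2^2 .
\]
Since $w_t=P_t-P_{t-1}$, we have $\sum_{t=1}^Tw_t=1-P_0$. We use the martingale decomposition of \cite[Section 4]{YS}, keeping its two sources of noise apart.

\begin{lemma}\label{l:dec}
Let $A_t=\epsilon_t\otimes x_t$ and $M_t=(S_t-S^\dagger)(L-x_t\otimes x_t)$. Both are martingale difference sequences, and
\begin{equation}\label{dec}
S_{T+1}-S^\dagger=-S^\dagger P_0(L)+\sum_{t=1}^T\eta_t(A_t+M_t)P_t(L).
\end{equation}
Moreover,
\[
\be\|A_t\phi_k\|^2\le\sigma^2\lambda_k,\qquad \be\|M_t\phi_k\|^2\le ce_t\lambda_k,\qquad \be\|(A_t+M_t)\phi_k\|^2\le(\sigma^2+ce_t)\lambda_k .
\]
\end{lemma}

\begin{proof}
By \eqref{sgd}, $S_{t+1}-S^\dagger=(S_t-S^\dagger)(I-\eta_tL)+\eta_t(A_t+M_t)$, and iteration gives \eqref{dec}. The martingale property and the first bound follow from independence. For a bounded operator $B$, expand $\|Bx\|^2$ in an orthonormal basis of $\HH_2$. Cauchy--Schwarz and Assumption \ref{a3}, applied to each term, give
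\[
\be\big[\|Bx\|^2\langle x,\phi_k\rangle^2\big]\le c\,\|BL^{1/2}\|_2^2\,\lambda_k .
\]
Given the past, $-M_t\phi_k$ is $\langle x_t,\phi_k\rangle(S_t-S^\dagger)x_t$ minus its mean, so the second bound follows. The cross term in the third vanishes because $\epsilon_t$ is centered and independent of $(x_t,S_t)$.
\end{proof}

Martingale differences are orthogonal, and $\|S^\dagger\phi_k\|\le R\lambda_k^r$. Therefore
\begin{align}
\lambda_k\be\|(S_{T+1}-\be S_{T+1})\phi_k\|^2&\le\sum_{t=1}^T(\sigma^2+ce_t)w_t(\lambda_k)^2,\label{var}\\
e_{T+1}&\le\sum_k\Big[R^2\lambda_k^{2r+1}P_0(\lambda_k)^2+\sum_{t=1}^T(\sigma^2+ce_t)w_t(\lambda_k)^2\Big].\label{pred}
\end{align}
From now on, $V=2(\sigma^2+cR^2)$ and $\gamma=\min\{2r,1/2\}$.

\begin{proposition}\label{p:stab}
Let $1/(2c)\ge\eta_1\ge\dots\ge\eta_T>0$ and $G=\sum_t\eta_t$. For $1\le t\le T$,
\[
\sigma^2+ce_t\le V,\qquad e_t\le R^2\Big(\frac{Gt}T\Big)^{-\gamma}+V\eta_1,\qquad \frac1T\sum_{i=1}^Te_i\le2R^2G^{-\gamma}+V\eta_1 .
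\]
\end{proposition}

\begin{proof}
At every horizon, $0\le w_i(\lambda)\le\eta_1\lambda$ and $\sum_iw_i(\lambda)\le1$ for $0\le\lambda\le1$. Thus
\begin{equation}\label{crude}
\sum_k\sum_iw_i(\lambda_k)^2\le\eta_1 .
\end{equation}
We have $e_1\le R^2$ and $G/T\le1$, which gives the first two claims for $t=1$. For $t\ge2$, monotonicity gives $\sum_{i<t}\eta_i\ge G(t-1)/T\ge Gt/(2T)$. So \eqref{pred} at horizon $t-1$ yields
\[
e_t\le R^2\sup_{0\le\lambda\le1}\lambda^{2r}e^{-\lambda Gt/T}+\eta_1\max_{i<t}(\sigma^2+ce_i).
\]
The supremum is at most $\min\{1,(Gt/T)^{-\gamma}\}$. By induction, $\sigma^2+ce_t\le\sigma^2+cR^2+V/2=V$, and the second claim follows. The third follows from the second, since $\int_0^1v^{-\gamma}dv\le2$.
\end{proof}

\begin{lemma}\label{l:weights}
Use the steps \eqref{schedule} with $\Gamma\le T/2$. Let $0<\lambda\le1$, $u=\Gamma\lambda$ and $0<\kappa\le1$. Then
\[
\frac\Gamma3\le G\le\Gamma,\qquad 0\le P_0(\lambda)\le e^{-u/3},\qquad \sum_{t=1}^Tw_t(\lambda)^2\le\frac{9u^{2\kappa}}{\kappa^2T}.
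\]
\end{lemma}

\section{Convergence Analysis of Upper Bounds for the Last Iterate}\label{sec:last}

\begin{proof}[Proof of Theorem \ref{t1}]
We have $\|JL^{s\delta}\|_q\le RQ^\delta$. For $q<p$ this is H\"older's inequality for Schatten norms, and for $q\ge p$ it is their monotonicity. By \eqref{dec} and Lemma \ref{l:weights},
\begin{equation}\label{bias}
\|(\be S[\Gamma]-S^\dagger)L^\alpha\|_q\le RQ^\delta\sup_{\lambda>0}\lambda^ae^{-\Gamma\lambda/3}=RQ^\delta\Big(\frac{3a}{e\Gamma}\Big)^a .
\end{equation}
Next apply \eqref{var}, Proposition \ref{p:stab} and Lemma \ref{l:weights} with $\kappa=b$. Since $2\alpha-1+2b=s$,
\begin{equation}\label{noise}
\be\|(S[\Gamma]-\be S[\Gamma])L^\alpha\|_2^2\le\frac{9V}{b^2T}\sum_k\lambda_k^{2\alpha-1}(\Gamma\lambda_k)^{2b}\le\frac{9VQ\,\Gamma^{2b}}{b^2T}.
\end{equation}
As $\|\cdot\|_q\le\|\cdot\|_2$, these two estimates prove the bound. Finally, $2a+2b=2r+1+s-2s\delta>1$. So the stated $\Gamma$ is admissible and makes both terms of order $T^{-\tlin}$.
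\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{t5}]
Let $\eta_0=1/(\mu t_0)$, so that $R^2\mu^{2r}=\sigma^2\eta_0$. The leading term in the theorem equals
\[
\frac{QR^2\mu^{2r}}{2r+1}=\sigma^2Q\eta_T .
\]
We have $\eta_1\le(1+2r)\eta_T\le2\eta_T\to0$ and $G\ge T\eta_T\to\infty$. Take $T$ so large that $\eta_1\le1/(2c)$.

\textbf{Bias and additive noise.} Fix $0<\lambda\le1$ and put $u=\lambda/\mu$. Define
\[
g_0=\eta_0u^{2r},\qquad g_t=(1-\eta_t\lambda)^2g_{t-1}+\eta_t^2\lambda .
\]
Then $R^2\lambda^{2r+1}P_0(\lambda)^2+\sigma^2\sum_tw_t(\lambda)^2=\sigma^2\lambda g_T$. We claim that
\begin{equation}\label{super}
g_t\le\eta_t\Big(1+\frac{T-t}{t+t_0}(u-1)\Big),\qquad 0\le t\le T .
\end{equation}
For $t=0$ this is $u^{2r}\le1+2r(u-1)$, which holds because $2r\le1$. Assume it at $t-1$, and set $\ell=t-1+t_0$, $m=T-t$ and $z=(u-1)/\ell$. Then $1-\eta_t\lambda=\ell(1-z)/(\ell+1)$, so $z\le1$, and
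\[
(1-z)^2\big(1+(m+1)z\big)=1+(m-1)z-z^2\big(m+(m+1)(1-z)\big)\le1+(m-1)z .
\]
The induction hypothesis reads $g_{t-1}\le(1+(m+1)z)/(\mu\ell)$. Hence
\[
\mu(\ell+1)^2g_t\le\ell\big(1+(m-1)z\big)+1+\ell z=\ell+1+m(u-1),
\]
which is \eqref{super} at $t$. In particular $g_T\le\eta_T$ for every $\lambda$, and \eqref{pred} gives
\[
e_{T+1}\le\sigma^2Q\eta_T+c\sum_{t=1}^Te_t\sum_kw_t(\lambda_k)^2 .
\]

\textbf{Multiplicative noise.} For $t\le T/2$,
\[
w_t(\lambda)^2\le4\eta_T^2\lambda^2e^{-\lambda\eta_TT}\le4\eta_T\lambda/T .
\]
Using \eqref{crude} for $t>T/2$, we obtain
\[
\sum_{t=1}^Te_t\sum_kw_t(\lambda_k)^2\le\frac{4\eta_T}T\sum_{t=1}^Te_t+2\eta_T\max_{T/2<t\le T}e_t .
\]
By Proposition \ref{p:stab}, this is $o(\eta_T)$ uniformly over $\mathcal P_\omega$.
\end{proof}

\section{Convergence Analysis of Upper Bounds for the Multilevel Estimator}\label{sec:multi}

Since $\Gamma_n\le2T^{1/(2r+1)}$, we may choose $T_0$ so that $\Gamma_{n+1}\le T/(2c)$. Put
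\[
\Psi_j=(I+\Gamma_jL)^{1/2},\qquad B_j=\be D_j,\qquad N_j=D_j-B_j .
\]
The iterates are square integrable in Hilbert--Schmidt norm, so $B_j$ and $N_j$ are Hilbert--Schmidt.

We need three lemmas. The first turns a Hilbert--Schmidt bound on the noise into bounds in other Schatten norms. This is why a second moment of $\epsilon$ suffices.

\begin{lemma}\label{l:clip}
Let $B,N$ be Hilbert--Schmidt and $\tau>0$. If $p<\infty$, let $K\ge\|N/\tau\|_2^2+\|B/\tau\|_p^p$. If $p=\infty$, assume $\|B\|\le\tau$ and let $K\ge\|N/\tau\|_2^2$. Then, with $K^0=1$,
\[
\|\clip_\tau(B+N)-B\|_\nu\le3\tau K^{1/\nu},\qquad 2\le\nu\le p .
\]
\end{lemma}

The second adds the errors of the levels without a logarithmic loss. It is an instance of the real interpolation argument of Lions and Peetre \cite{LP}.

\begin{lemma}\label{l:sum}
Let $2<q<\nu<\infty$ and $0<\beta_{j+1}\le2^{-r}\beta_j$. Suppose that $\|F_j\|_2\le\beta_jK_j^{1/2}$ and $\|F_j\|_\nu\le\beta_jK_j^{1/\nu}$ for $1\le j\le n$. Then
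\[
\Big\|\sum_jF_j\Big\|_q^q\le C\sum_j\beta_j^qK_j,
\]
where $C$ depends only on $q$, $\nu$ and $r$.
\end{lemma}

The third is a standard comparison of covariance operators.

\begin{lemma}\label{l:cov}
If $T_0$ is large enough, there is an event $\mathcal A$ of probability at least $1-T^{-2}$ on which $\|\Psi_j^{-1}W_j\|\le\sqrt2$ and $\|W_j^{-1}\Psi_j\|\le2$ for all $1\le j\le n$.
\end{lemma}

We now bound the normalized noise and signal, summed over all levels.

\begin{proposition}\label{p:levels}
The following hold.
\begin{enumerate}
\item[(1)] $\sum_{j=1}^nT\,\Gamma_j^{-1-s}\,\be\|N_j\Psi_j\|_2^2\lesssim1$.
\item[(2)] $\sqrt2\,\Gamma_j^r\|B_j\Psi_j\|\le\tau_*$ for every $j$. If $p<\infty$, then also $\sum_{j=1}^n\Gamma_j^{rp}\|B_j\Psi_j\|_p^p\lesssim1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\eta_t^{(j)}$, $P_t^{(j)}$ and $w_t^{(j)}$ for the quantities belonging to the run $S[\Gamma_j]$.

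(1) Let $Z_j=U_j-\be U_j$. Since $N_j=Z_j-Z_{j-1}$ and $\Psi_j^2\preceq2\Psi_{j-1}^2$, it suffices to bound $\sum_{j=0}^nT\Gamma_j^{-1-s}\be\|Z_j\Psi_j\|_2^2$. Fix an eigenpair $(\lambda,\phi)$ and put $u_j=\Gamma_j\lambda$.

If $u_j\ge1$, then \eqref{var}, Proposition \ref{p:stab} and Lemma \ref{l:weights} with $\kappa=s/4$ give
\[
T\lambda\,\be\|Z_j\phi\|^2\lesssim u_j^{s/2}.
\]
Let $u_j<1$. The two runs in $U_j$ share the terms $A_t$. By \eqref{dec}, the coefficient of $A_t\phi$ in $\lambda Z_j\phi$ is
\[
2w_t^{(j)}(\lambda)-w_t^{(j+1)}(\lambda)=2\eta_t^{(j)}\lambda\big(P_t^{(j)}(\lambda)-P_t^{(j+1)}(\lambda)\big).
\]
Both products lie in $[1-2u_j,1]$, so this coefficient has absolute value at most $4u_j^2/T$. The terms $M_t\phi$ of each run have coefficients of absolute value at most $2u_j/T$. Apply Lemma \ref{l:dec} to the three martingales separately, and then the last bound of Proposition \ref{p:stab}. This gives
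\[
T\lambda\,\be\|Z_j\phi\|^2\lesssim u_j^4+u_j^2\big(\Gamma_j^{-\gamma}+\Gamma_j/T\big).
\]
As $s\le1$, in both cases
\begin{align*}
T\Gamma_j^{-1-s}\be\|Z_j\Psi_j\phi\|^2
&=\lambda^su_j^{-1-s}(1+u_j)\,T\lambda\,\be\|Z_j\phi\|^2\\
&\lesssim\lambda^s\Big(\min\{u_j^2,u_j^{-s/2}\}+\Gamma_j^{-\gamma}+\Gamma_j/T\Big).
\end{align*}
The $\Gamma_j$ double at each step and lie in $[1,T]$, so the bracket has a bounded sum over $j$. Summing over the eigenpairs and using Assumption \ref{a2} proves (1).

(2) By \eqref{dec}, $\Gamma_j^rB_j\Psi_j=J\chi_j(L)$, where
\[
\chi_j(\lambda)=u_j^r(1+u_j)^{1/2}\big(2P_0^{(j-1)}-3P_0^{(j)}+P_0^{(j+1)}\big)(\lambda).
\]
Each of the three products lies in $[0,e^{-u_j/6}]$. Hence $|\chi_j(\lambda)|\le3u_j^r(1+u_j)^{1/2}e^{-u_j/6}$. This proves the first claim, since $3\sqrt2<5$. It also shows that $\sum_j\chi_j(\lambda)^2\le C_r$ for a constant depending only on $r$.

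McCarthy's inequality \cite{Mc} states that $\Tr X^\kappa+\Tr Y^\kappa\le\Tr(X+Y)^\kappa$ for positive operators and $\kappa\ge1$. With $\kappa=p/2$ it yields
\[
\sum_j\|J\chi_j(L)\|_p^p\le\Tr\Big[\Big(\sum_jJ\chi_j(L)^2J^*\Big)^{p/2}\Big]\le C_r^{p/2}R^p.\qedhere
\]
\end{proof}

The combination $U_j$ has the form of Richardson extrapolation, which was applied to SGD in \cite{DDB}. Here it cancels the leading noise at small eigenvalues. Without it, the argument for (1) would lose a factor $\log T$ when $s=1$.

\begin{proof}[Proof of Theorem \ref{t2}]
For $q>p$, the norm is at most the $p$-norm and $\theta_*$ is the same as for $q=p$. So assume $q\le p$. Write
\begin{equation}\label{three}
(\widehat S_{\rm ML}-S^\dagger)L^\alpha=(U_0-\be U_0)L^\alpha+(\be U_n-S^\dagger)L^\alpha+\sum_{j=1}^nF_j,
\end{equation}
where $F_j=\big(\clip_{\tau_j}(D_jW_j)-B_jW_j\big)W_j^{-1}L^\alpha$. By \eqref{noise} and \eqref{bias},
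\[
\be\|(U_0-\be U_0)L^\alpha\|_q^2\lesssim\frac{\Gamma_0^{2b}}T=T^{-\theta_1},\qquad
\|(\be U_n-S^\dagger)L^\alpha\|_q^2\lesssim\Gamma_n^{-2a}\le T^{-\theta_2}.
\]
It remains to bound $\sum_jF_j$.

\textbf{On $\mathcal A$.} Define
\[
h_j=\frac{2\|N_j\Psi_j\|_2^2}{\tau_j^2d_j}+\frac{2^{p/2}\|B_j\Psi_j\|_p^p}{\tau_j^pd_j},\qquad H=\sum_{j=1}^nh_j,
\]
omitting the second term if $p=\infty$. We have $\tau_j^2d_j=\tau_*^2\Gamma_j^{1+s}/T$, and $\tau_j^pd_j=\tau_*^p\Gamma_j^{-rp}$ for finite $p$. Thus $\be H\lesssim1$ by Proposition \ref{p:levels}.

On $\mathcal A$, Lemma \ref{l:clip} applies to $B_jW_j$ and $N_jW_j$ with $K=d_jh_j$. When $p=\infty$, its hypothesis $\|B_jW_j\|\le\tau_j$ follows from Proposition \ref{p:levels}(2). The lemma is deterministic, so $W_j$ need not be independent of $D_j$. Also $\|W_j^{-1}L^\alpha\|\le2\|\Psi_j^{-1}L^\alpha\|\le2\Gamma_j^{-\alpha}$, because $\alpha\le1/2$. Therefore
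\begin{equation}\label{Fj}
\|F_j\|_\nu\le\beta_j(d_jh_j)^{1/\nu}\quad(2\le\nu\le p),\qquad \beta_j=6\tau_j\Gamma_j^{-\alpha},
\end{equation}
and $\beta_{j+1}\le2^{-r}\beta_j$.

The numbers $\varepsilon_j=\beta_jd_j^{1/q}=6\tau_*\Gamma_j^{-r-\alpha}d_j^{1/q-1/p}$, for $0\le j\le n$, form a geometric progression. Since $d_0=1$ and $d_n\asymp\Gamma_n^s$, we have $\varepsilon_0^2\asymp T^{-\theta_1}$ and $\varepsilon_n^2\asymp T^{-\theta_2}$. Hence $\max_j\varepsilon_j^2\lesssim T^{-\theta_*}$. We claim that, on $\mathcal A$,
\[
\Big\|\sum_jF_j\Big\|_q\lesssim H^{1/q}\max_j\varepsilon_j .
\]
For $2<q<p$, this follows from \eqref{Fj} and Lemma \ref{l:sum} with $\nu=\min\{p,q+1\}$. For $q=2$ and $q=p$, the progression has ratio $2^b$ and $2^{-r-\alpha}$ respectively. Neither ratio is $1$, so the triangle inequality and \eqref{Fj} with $\nu=q$ suffice. Since $H^{2/q}\le1+H$,
\[
\be\Big[\mathbf 1_{\mathcal A}\Big\|\sum_jF_j\Big\|_q^2\Big]\lesssim T^{-\theta_*}.
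\]

\textbf{Off $\mathcal A$.} Each $D_j$ vanishes on $\{x_1,\dots,x_T\}^\perp$, so it has rank at most $T$. Also $\|W_j^{-1}L^\alpha\|\le1$. With \eqref{bias}, this gives
\[
\Big\|\sum_jF_j\Big\|_q\le\sqrt T\sum_j\tau_j+\|(\be U_n-\be U_0)L^\alpha\|_q\lesssim\sqrt T .
\]
The complement of $\mathcal A$ therefore contributes $O(1/T)$ to the risk. As $\theta_*<1$, the theorem follows from \eqref{three}.
\end{proof}

\section{Proofs of Minimax Lower Bounds}\label{sec:lower}

We use Gaussian inputs with a flat spectrum, as in \cite[Section 7]{YS}. Fix orthonormal sequences $(\phi_i)$ in $\HH_1$ and $(f_l)$ in $\HH_2$. For $\lambda>0$, let $m=\lfloor Q\lambda^{-s}\rfloor$, let $\Pi$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_m$, and take $x\sim N(0,\lambda\Pi)$. For small $\lambda$, we have $\Tr L\le Q\lambda^{1-s}\le1$, and Assumptions \ref{a2} and \ref{a3} hold. Every operator $A$ satisfies $\|AL^\alpha\|_q\ge\lambda^\alpha\|A\Pi\|_q$.

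Let the noise be $N(0,\sigma^2I_k/k)$ on the span of $f_1,\dots,f_k$, and identify operators between the two spans with $k\times m$ matrices. Put
\[
d=\min\{k,m\},\qquad \bar d=\max\{k,m\},\qquad \tau=Rd^{-1/p}\lambda^r .
\]
Every matrix $S^\dagger$ with $\|S^\dagger\|\le\tau$ satisfies Assumption \ref{a1}, with $J=\lambda^{-r}S^\dagger$. The next proposition uses Pinsker's method of Gaussian priors \cite{Pin}.

\begin{proposition}\label{p:bayes}
For $d\ge1$ and $0<\varepsilon<1$, there is $n_0(d,\varepsilon)$ with the following property. If $\bar d\ge n_0(d,\varepsilon)$, then every estimator satisfies
\[
\RR_{\alpha,q}(\widehat S)\ge\lambda^{2\alpha}d^{2/q}\tau^2\Big(\frac1{1+\Lambda}-2\varepsilon\Big),\qquad \Lambda=\frac{\tau^2dT\lambda}{m\sigma^2}.
\]
\end{proposition}

\begin{proof}
Compressing the error to a $k\times m$ matrix does not increase its norm, and such matrices satisfy $\|A\|_q^2\ge d^{2/q-1}\|A\|_2^2$. So it suffices to prove, for matrix-valued $\widehat S$, that
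\begin{equation}\label{hsl}
\sup_{\|S\|\le\tau}\be_S\|\widehat S-S\|_2^2\ge d\tau^2\Big(\frac1{1+\Lambda}-2\varepsilon\Big).
\end{equation}
Projecting onto the convex set $\{\|S\|\le\tau\}$, we may assume that $\|\widehat S\|_2\le\tau\sqrt d$.

Give $S$ independent $N(0,v)$ entries, with $v=(1-\varepsilon)\tau^2/\bar d$. Each row has posterior covariance $(v^{-1}I+k\sigma^{-2}\sum_tx_t\otimes x_t)^{-1}$. The trace of the inverse is convex on positive definite matrices, and $km=d\bar d$. By Jensen's inequality, the Bayes risk is at least
\[
\frac{km}{v^{-1}+kT\lambda/\sigma^2}\ge\frac{(1-\varepsilon)d\tau^2}{1+\Lambda}.
\]
On the other hand, the Bayes risk is at most the left side of \eqref{hsl} plus
\[
\be\big[(\tau\sqrt d+\|S\|_2)^2\,\mathbf 1_{\{\|S\|>\tau\}}\big].
\]
Up to transposition, the law of $S/\tau$ depends only on $(d,\bar d,\varepsilon)$. As $\bar d\to\infty$, its $d\times d$ Gram matrix tends to $(1-\varepsilon)I$ in mean square. By Cauchy--Schwarz, the last expectation is at most $\varepsilon d\tau^2$ once $\bar d\ge n_0(d,\varepsilon)$. This proves \eqref{hsl}.
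\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We apply Proposition \ref{p:bayes} twice. In both cases $\Lambda$ stays bounded as $T\to\infty$, and we fix $\varepsilon$ with $4\varepsilon(1+\Lambda)\le1$ for all large $T$.

\textbf{Case 1: one output direction.} Take $k=d=1$ and $\lambda=T^{-1/(2r+1+s)}$. Then $\bar d=m\to\infty$ and $\Lambda\asymp T\lambda^{2r+1+s}=1$. The risk is $\gtrsim\lambda^{2r+2\alpha}=T^{-\theta_1}$.

\textbf{Case 2: many output directions.} Take $\lambda=T^{-1/(2r+1+2s/p)}$ and $k\ge\max\{m,n_0(m,\varepsilon)\}$. Then $d=m$ and $\Lambda\asymp T\lambda^{2r+1+2s/p}=1$. The risk is $\gtrsim\lambda^{2r+2\alpha}m^{2/q-2/p}\asymp T^{-\theta_2}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{t5}]
Take $\lambda=\mu$ and $k\ge\max\{m,n_0(m,\varepsilon)\}$. Then $d=m$, $\tau=R\mu^r$ and $\Lambda=2r$. Proposition \ref{p:bayes} gives
\[
\RR_{1/2,2}(\widehat S)\ge m\mu\,R^2\mu^{2r}\Big(\frac1{2r+1}-2\varepsilon\Big).
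\]
Since $m\mu\to Q$ and $\varepsilon$ is arbitrary, this matches the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
For $q>p$, the claim is Theorem \ref{t3}. Let $q\le p$ and $\lambda=T^{-1/(2a+2b)}$. Use the same inputs as above, with noise $\epsilon_t=\sigma\xi_tf_1$ for independent standard Gaussian variables $\xi_t$. For $\widehat S=\sum_ty_t\otimes v_t$, put $\Theta=\be\sum_t\|\Pi v_t\|^2\in[0,\infty]$. This number does not depend on the target.

\textbf{Case 1: $\Theta\ge m/(4T\lambda)$.} Take $S^\dagger=0$. Then $\widehat S\Pi=\sigma f_1\otimes\sum_t\xi_t\Pi v_t$ has rank at most one, so all its Schatten norms coincide. The risk is at least
\[
\lambda^{2\alpha}\sigma^2\Theta\gtrsim\lambda^{-2b}/T=T^{-\tlin}.
\]

\textbf{Case 2: $\Theta<m/(4T\lambda)$.} Take $S^\dagger=\tau\sum_{i=1}^mf_i\otimes\phi_i$ with $\tau=Rm^{-1/p}\lambda^r$. By Cauchy--Schwarz, $\be\sum_t\langle x_t,v_t\rangle\le(Tm\lambda\Theta)^{1/2}\le m/2$. H\"older's inequality for the trace then gives
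\[
m^{1-1/q}\,\be\|(S^\dagger-\widehat S)\Pi\|_q\ge\be\sum_{i=1}^m\langle(S^\dagger-\widehat S)\phi_i,f_i\rangle=\tau\Big(m-\be\sum_t\langle x_t,v_t\rangle\Big)\ge\frac{\tau m}2 .
\]
The risk is at least $\lambda^{2\alpha}\tau^2m^{2/q}/4\gtrsim\lambda^{2a}=T^{-\tlin}$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:end}

For all $2\le p,q\le\infty$, we have determined both the minimax rate of model \eqref{model} and the best rate of the iteration \eqref{sgd}. They coincide for the losses studied in \cite{YS}, so the gap left there can be closed by a change of step sizes. For $2<q<p$ they differ. In that range, the worst target for a linear estimator has high rank and the worst noise has rank one. A linear estimator treats all output directions alike and cannot handle both optimally.

Our estimators use the horizon and the regularity parameters, and we have not studied adaptation to them. We have also left open the exponents $p<2$ and $q<2$, and exact constants outside the range of Theorem \ref{t5}.

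\appendix
\section{Proofs of Lemmas}

\subsection{Proof of Lemma \ref{l:weights}}

Let $\varphi(v)=e^{1-1/v}$ on $(0,1]$. Fix $t$ and put $v=(T+1-t)/T$, so that $\eta_t=\Gamma\varphi(v)/T$. The function $\varphi$ is increasing, and $(z^2\varphi(z))'=(2z+1)\varphi(z)\le3\varphi(z)$ on $(0,1]$. Hence
\[
\sum_{i=t}^T\eta_i\ge\Gamma\int_0^v\varphi(z)\,dz\ge\frac\Gamma3v^2\varphi(v).
\]
Taking $t=1$, and noting that $\varphi\le1$, gives the bounds on $G$ and $P_0$.

Since $\eta_t\lambda\le1/2$, we have $P_t\le2P_{t-1}$. Using $e^{-z}\le z^{\kappa-1}$ for $z>0$, we get
\[
Tw_t(\lambda)\le2u\varphi(v)e^{-uv^2\varphi(v)/3}\le6u^\kappa\varphi(v)^\kappa v^{-2}\le\frac{24}{e\kappa^2}u^\kappa\le\frac{9u^\kappa}{\kappa^2}.
\]
The third inequality uses $\sup_{z>0}z^2e^{-\kappa z}=4/(e\kappa)^2$. To finish, multiply by $w_t(\lambda)$, sum over $t$, and use $\sum_tw_t(\lambda)\le\min\{1,u\}\le u^\kappa$.\qed

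\subsection{Proof of Lemma \ref{l:clip}}

Let $X=\sum_l\varsigma_lf_l\otimes g_l$ and $Y$ be Hilbert--Schmidt, with $\|Y\|\le\tau$. Then
\[
\langle X-\clip_\tau X,\,Y-\clip_\tau X\rangle_{\rm HS}=\sum_l(\varsigma_l-\tau)_+\big(\langle Yg_l,f_l\rangle-\tau\big)\le0 .
\]
So $\clip_\tau$ is the metric projection onto a closed convex set, and is nonexpansive in $\|\cdot\|_2$. The operator $E=\clip_\tau(B+N)-\clip_\tau B$ thus satisfies $\|E\|_2\le\|N\|_2$ and $\|E\|\le2\tau$. Consequently
\[
\|E\|_\nu\le(2\tau)^{1-2/\nu}\|N\|_2^{2/\nu}\le2\tau K^{1/\nu}.
\]
If $p=\infty$, then $\clip_\tau B=B$ and the proof is complete. Otherwise
\[
\|B-\clip_\tau B\|_\nu^\nu\le\sum_{l:\,\varsigma_l(B)>\tau}\varsigma_l(B)^\nu\le\tau^\nu\|B/\tau\|_p^p\le\tau^\nu K,
\]
and we add the two bounds.\qed

\subsection{Proof of Lemma \ref{l:sum}}

Let $\mathfrak n(z;A)$ be the number of singular values of $A$ that exceed $z$. Weyl's inequality for singular values gives $\mathfrak n(2z;A+B)\le\mathfrak n(z;A)+\mathfrak n(z;B)$. Choose $2<q_0<q<q_1<\nu$. For $z>0$, split $F=\sum_jF_j$ into $F'=\sum_{\beta_j>z}F_j$ and $F''=F-F'$. Then
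\begin{align*}
\frac{\|F'\|_2}z&\le\sum_{\beta_j>z}\Big(\frac{\beta_j}z\Big)^{1-q_0/2}\Big[\Big(\frac{\beta_j}z\Big)^{q_0}K_j\Big]^{1/2}\le C\Big[\sum_{\beta_j>z}\Big(\frac{\beta_j}z\Big)^{q_0}K_j\Big]^{1/2},\\
\frac{\|F''\|_\nu}z&\le\sum_{\beta_j\le z}\Big(\frac{\beta_j}z\Big)^{1-q_1/\nu}\Big[\Big(\frac{\beta_j}z\Big)^{q_1}K_j\Big]^{1/\nu}\le C\Big[\sum_{\beta_j\le z}\Big(\frac{\beta_j}z\Big)^{q_1}K_j\Big]^{1/\nu}.
\end{align*}
In each line, the factors in front of the brackets are dominated by a convergent geometric series. Therefore
\[
\mathfrak n(2z;F)\le\frac{\|F'\|_2^2}{z^2}+\frac{\|F''\|_\nu^\nu}{z^\nu}\le C\sum_jK_j\min\big\{(\beta_j/z)^{q_0},(\beta_j/z)^{q_1}\big\}.
\]
Insert this into $\|F\|_q^q=q2^q\int_0^\infty z^{q-1}\mathfrak n(2z;F)\,dz$. The $j$th integral equals $\beta_j^q\big((q-q_0)^{-1}+(q_1-q)^{-1}\big)$.\qed

\subsection{Proof of Lemma \ref{l:cov}}

We use the Bernstein inequality of \cite{HKZ}. Let $X_1,\dots,X_T$ be i.i.d.\ centered symmetric matrices with $\|X_t\|\le\bar b$, $\|\be X_t^2\|\le\bar v$ and $\Tr\be X_t^2\le\bar v\bar k$. Then, for $\ell>0$,
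\[
\mathbb P\Big(\Big\|\frac1T\sum_tX_t\Big\|>\sqrt{\frac{2\bar v\ell}T}+\frac{\bar b\ell}{3T}\Big)\le\frac{2\bar k\ell}{e^\ell-\ell-1}.
\]
This extends to self-adjoint Hilbert--Schmidt operators. Indeed, compression to nested finite-dimensional subspaces preserves the hypotheses, and the norms of the compressions increase to the full norm.

Let $L'=\be\widehat L$. By Cauchy--Schwarz, Assumption \ref{a3} and Markov's inequality,
\[
\langle(L-L')f,f\rangle\le\sqrt c\,\langle Lf,f\rangle\,\mathbb P(\|x\|^2>4c)^{1/2}\le\tfrac12\langle Lf,f\rangle .
\]
Thus $L/2\preceq L'\preceq L$. Put
\[
L_n=L+\Gamma_n^{-1}I,\qquad z_t=\mathbf 1_{\{\|x_t\|^2\le4c\}}L_n^{-1/2}x_t,\qquad X_t=z_t\otimes z_t-\be[z_t\otimes z_t].
\]
Then $\|z_t\|^2\le4c\Gamma_n$ and $\be X_t^2\preceq4c\Gamma_nLL_n^{-1}$. So we may take $\bar b=\bar v=4c\Gamma_n$ and $\bar k=\Gamma_n$. Choose $\ell=(\log T)^2$ and recall that $\Gamma_n\le2T^{1/(2r+1)}$. For large $T$, the event
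\[
\mathcal A=\big\{\|L_n^{-1/2}(\widehat L-L')L_n^{-1/2}\|\le1/4\big\}
\]
has probability at least $1-T^{-2}$. On it, $L_n/4\preceq\widehat L+\Gamma_n^{-1}I\preceq2L_n$. Since $\Gamma_j^{-1}\ge\Gamma_n^{-1}$, the same comparison holds with $\Gamma_j$ in place of $\Gamma_n$. That is, $\Psi_j^2/4\preceq W_j^2\preceq2\Psi_j^2$, which is equivalent to the two stated bounds.\qed

\begin{thebibliography}{99}

\bibitem{CS} J.~Chen and D.~Sanz-Alonso. Optimal multiscale learning of linear operators. arXiv:2606.16913, 2026.

\bibitem{DB} A.~Dieuleveut and F.~Bach. Nonparametric stochastic approximation with large step-sizes. \emph{The Annals of Statistics}, 44(4):1363--1399, 2016.

\bibitem{DDB} A.~Dieuleveut, A.~Durmus, and F.~Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{The Annals of Statistics}, 48(3):1348--1382, 2020.

\bibitem{DJ} D.~L. Donoho and I.~M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probability Theory and Related Fields}, 99:277--303, 1994.

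\bibitem{Ge} R.~Ge, S.~M. Kakade, R.~Kidambi, and P.~Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. In \emph{NeurIPS}, 2019.

\bibitem{HKZ} D.~Hsu, S.~M. Kakade, and T.~Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. \emph{Electronic Communications in Probability}, 17(14):1--13, 2012.

\bibitem{Jin} J.~Jin, Y.~Lu, J.~Blanchet, and L.~Ying. Minimax optimal kernel operator learning via multilevel training. In \emph{ICLR}, 2023.

\bibitem{Kos} V.~Kostic, K.~Lounici, P.~Novelli, and M.~Pontil. Sharp spectral rates for Koopman operator learning. In \emph{NeurIPS}, 2023.

\bibitem{Li} B.~Li, Z.~Wang, F.~Chen, S.~Zhao, R.~Zheng, and L.~Wu. Optimal learning rate schedules under functional scaling laws: Power decay and warmup--stable--decay. In \emph{COLT}, 2026. arXiv:2602.06797.

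\bibitem{LP} J.-L. Lions and J.~Peetre. Sur une classe d'espaces d'interpolation. \emph{Publications Math\'ematiques de l'IH\'ES}, 19:5--68, 1964.

\bibitem{Mc} C.~A. McCarthy. $c_p$. \emph{Israel Journal of Mathematics}, 5:249--271, 1967.

\bibitem{Meu} D.~Meunier, Z.~Shen, M.~Mollenhauer, A.~Gretton, and Z.~Li. Optimal rates for vector-valued spectral regularization learning algorithms. In \emph{NeurIPS}, 2024.

\bibitem{MMS} M.~Mollenhauer, N.~M\"ucke, and T.~J. Sullivan. Learning linear operators: Infinite-dimensional regression as a well-behaved non-compact inverse problem. arXiv:2211.08875, 2022.

\bibitem{MNR} N.~M\"ucke, G.~Neu, and L.~Rosasco. Beating SGD saturation with tail-averaging and minibatching. In \emph{NeurIPS}, 2019.

\bibitem{Pin} M.~S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems of Information Transmission}, 16(2):120--133, 1980.

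\bibitem{Tal} P.~Talwai, A.~Shameli, and D.~Simchi-Levi. Sobolev norm learning rates for conditional mean embeddings. In \emph{AISTATS}, 2022.

\bibitem{YS} J.-Q. Yang and L.~Shi. Stochastic gradient descent for operator learning in Hilbert spaces: Convergence rates and minimax lower bounds. arXiv:2402.04691, 2024.

\bibitem{YS2} J.-Q. Yang and L.~Shi. Learning operators by regularized stochastic gradient descent with operator-valued kernels. arXiv:2504.18184, 2025.

\end{thebibliography}
\end{document}
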